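# On the Recession Cone and the Number of Components in Linear Fractional Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution sets of a linear fractional vector optimization problem with $m$ criteria are images of the solution map of a parametric affine variational inequality, called the basic multifunction. Hoa, Phuong and Yen (2005) proved that its domain has at most $m$ components when the recession cone $K$ of the feasible set is a ray. We treat all polyhedral cones. The number of components admits a bound depending only on $m$ and $K$ if and only if $m\le2$, or $\dim K\le2$, or $K$ has at most one facet. Over cones with $p$ generators, the exact maximum is $m$ for $p=1$, is $m+\lfloor m^2/2\rfloor$ for $p=2$, and is $4p-5$ for $m=2$, $p\ge3$. If $p=1$ or $m=2$, these numbers are also the exact maxima for the efficient and the weakly efficient solution sets.

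## 1. Introduction

A *linear fractional vector optimization problem* (LFVO problem) asks for the simultaneous minimization of $m$ ratios of affine functions over a polyhedral convex set. Its solution sets are connected when the feasible set is bounded [1, 2, 14]. Without boundedness they may be disconnected [2], and they can have $m$ components for every $m$ [8].

Building on Malivert's optimality conditions [11], Yen and Phuong [14] represented the solution sets as images of a multifunction $F$ defined on the simplex of weights. Hoa, Phuong and Yen [9, Theorem 3.1] proved that $\operatorname{dom}F$ has at most $m$ components if the recession cone of the feasible set is a ray. They asked whether this assumption can be dropped, and whether $m$ also bounds the number of components of the solution sets. Even for a ray, they obtained the bound for the weakly efficient set only under conjectures on $F$ that they then disproved for general problems.

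Hoa, Huy, Phuong and Yen [7] bounded the number of components of a bicriteria efficient set by the number of unbounded pseudo-faces of the feasible set. Hieu [5] showed that the bound $m$ fails for monotone affine vector variational inequalities, and noted that his example leaves the LFVO question unresolved [5, Remark 3.3]. The general upper estimate recalled in [5] is exponential in the numbers of criteria, variables and constraints. Criteria for all components to be unbounded are given in [6, 7].

This paper determines the recession cones for which the number of components of $\operatorname{dom}F$ is bounded independently of the numbers of variables and constraints. It also gives the exact maximum in terms of $m$ and the number of generators of the cone. For a ray, and for two criteria, we obtain the exact maxima for the solution sets as well.

Sec. 2 collects the tools. Sec. 3 is devoted to the domain of $F$, and Sec. 4 to its image. Sec. 5 lists what remains open.

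We write $\chi(Z)$ for the number of connected components of $Z$. The convex hull, the generated convex cone and the relative interior are denoted by $\operatorname{co}$, $\operatorname{cone}$ and $\operatorname{ri}$. The unit simplex in $\mathbb R^m$ is $\Lambda$, with vertices $e^1,\dots,e^m$. A nonzero vector of $\mathbb R^m_+$ used as a weight is identified with its multiple in $\Lambda$. The abbreviation usc means upper semicontinuous.

## 2. Preliminaries

Let $D\subset\mathbb R^n$ be a nonempty polyhedral convex set with recession cone $K$. We identify $D$ with $D\times\{1\}$ and $K$ with $K\times\{0\}$, so that affine functions become linear forms on $\mathbb R^{n+1}$. Consider the problem

$$\text{(P)}\qquad\text{Minimize } f(x)=\Big(\frac{a_1(x)}{b_1(x)},\dots,\frac{a_m(x)}{b_m(x)}\Big)\ \text{ subject to } x\in D,$$

where the $a_i,b_i$ are linear forms and no $b_i$ vanishes on $D$. Replacing $(a_i,b_i)$ by $(-a_i,-b_i)$ if necessary, we assume that $b_i>0$ on $D$. Then $b_i\ge0$ on $K$.

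A point $x\in D$ is *efficient* if no $y\in D$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$. It is *weakly efficient* if no $y\in D$ satisfies $f_i(y)<f_i(x)$ for all $i$. The two solution sets are denoted by $E$ and $E^w$. Put

$$\omega_i(y,z)=b_i(y)a_i(z)-a_i(y)b_i(z),\qquad \omega^\lambda=\sum_i\lambda_i\omega_i .$$

These forms are skew-symmetric. The *basic multifunction* of [9] is

$$F(\lambda)=\{x\in D:\ \omega^\lambda(x,y)\ge0\ \ \forall y\in D\}\qquad(\lambda\in\Lambda).$$

It has a closed graph and convex values, and $F(e^i)$ is the set of minimizers of $f_i$. Let $\Omega=\Lambda\setminus\operatorname{dom}F$.

**Theorem 2.1** (see [11, 14]). *One has $E=F(\operatorname{ri}\Lambda)$ and $E^w=F(\Lambda)$. If $D$ is bounded, then $E$ is connected.*

**Theorem 2.2** (see [4] and [9, Theorem 2.2]). *The set $\operatorname{dom}F$ is the union, over $x\in D$, of the convex sets*
$$\Lambda(x)=\{\lambda\in\Lambda:\ \omega^\lambda(x,v)\ge0\ \ \forall v\in K\}.$$

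**Lemma 2.1** (see [13]). *A usc multifunction with nonempty connected values maps connected sets onto connected sets.*

Call $v\in K$ a *witness* for $\lambda$ if $\omega^\lambda(v,\cdot)>0$ on $D$. A witness satisfies $\omega^\lambda(v,\cdot)\ge0$ on $K$. For a ray, the next criterion is formula (3.2) of [9].

**Lemma 2.2.** *A weight belongs to $\Omega$ if and only if it has a witness.*

*Proof.* Let $g_1,\dots,g_p$ generate $K$. By Theorem 2.2, $\lambda\in\Omega$ means that the polyhedron $\{(\omega^\lambda(x,g_k))_k:x\in D\}$ misses $\mathbb R^p_+$. Disjoint polyhedra can be strongly separated. So this holds exactly when some $s\in\mathbb R^p_+$ satisfies $\omega^\lambda(x,\sum s_kg_k)<0$ for all $x\in D$. ∎

**Lemma 2.3.** *If $Y\subset E^w$ is connected, so is $F^{-1}(Y)$. Hence, if $N$ components of $\operatorname{dom}F$ meet $\operatorname{ri}\Lambda$, then $\chi(E)\ge N$ and $\chi(E^w)\ge N$.*

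*Proof.* On $E^w$, the map $F^{-1}$ has a closed graph and nonempty convex values in the compact set $\Lambda$. It is therefore usc (compare [6, Proposition 4.1]). Apply Lemma 2.1 and Theorem 2.1. ∎

*Remark 2.1.* Let $T=(a_1,b_1,\dots,a_m,b_m):\mathbb R^{n+1}\to\mathbb R^{2m}$. We also regard $a_i,b_i$ as coordinates on $\mathbb R^{2m}$, and $\omega_i$ as a form there. The set $\operatorname{dom}F$ depends only on $TD$, and witnesses may be sought in $TK$.

Conversely, let $K'\subset\mathbb R^{2m}$ be a linear image of a polyhedral cone $K$, with all $b_i\ge0$ on $K'$. Let $z_1,\dots,z_N\in\mathbb R^{2m}$ have all $b_i(z_k)>0$. Taking for $D$ the product of a simplex and $K$, we obtain a problem with recession cone isomorphic to $K$ and
$$TD=\operatorname{co}\{z_1,\dots,z_N\}+K'.$$
All our examples are specified in this way.

## 3. Domain of the Basic Multifunction

For a polyhedral cone $K$, let $\nu(m,K)$ be the supremum of $\chi(\operatorname{dom}F)$ over all problems with $m$ criteria whose recession cone is linearly isomorphic to $K$. Clearly $\nu(1,K)=1$. For $m\ge2$ put

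$$c(m,p)=\begin{cases}m&\text{if }p=1,\\ m+\lfloor m^2/2\rfloor&\text{if }p=2,\\ 4p-5&\text{if }m=2,\ p\ge3,\\ \infty&\text{if }m\ge3,\ p\ge3.\end{cases}$$

Our main result is the following.

**Theorem 3.1.** *Let $m\ge2$ and let $K$ be a polyhedral convex cone.*

(i) *$\nu(m,K)$ is finite if and only if $m=2$, or $\dim K\le2$, or $K$ has at most one facet. In all other cases, $\chi(E)$ and $\chi(E^w)$ are also unbounded over the problems with $m$ criteria and recession cone isomorphic to $K$.*

(ii) *If $K$ is generated by $p$ vectors, then $\nu(m,K)\le c(m,p)$. Equality holds for $K=\mathbb R^p_+$.*

A cone has at most one facet exactly when it is a subspace or a half-space of its linear span. The upper bound for $p=1$ is that of [9]. The proof requires six lemmas.

**Lemma 3.1.** *If $K=\operatorname{cone}\{u,w\}$, then $\chi(\operatorname{dom}F)\le m+\lfloor m^2/2\rfloor$.*

*Proof.* Put $P_i(x)=\omega_i(x,u)$, $Q_i(x)=\omega_i(x,w)$ and $h_i=\omega_i(u,w)$. Then

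$$b_i(x)h_i=b_i(u)Q_i(x)-b_i(w)P_i(x),\tag{3.1}$$
$$P(x+su+tw)=P(x)-th,\qquad Q(x+su+tw)=Q(x)+sh.\tag{3.2}$$

The set $\Lambda(x)$ is given by $\lambda\cdot P(x)\ge0$ and $\lambda\cdot Q(x)\ge0$.

Let $I_+$ consist of the $i$ with $P_i(x)<0<Q_i(x)$ for some $x\in D$. Define $I_-$ by the opposite inequalities. By (3.1), $h_i\ge0$ on $I_+$ and $h_i\le0$ on $I_-$. Equality forces $b_i(u)=b_i(w)=0$, and then

$$(P_i(x),Q_i(x))=b_i(x)\,(a_i(u),a_i(w))\tag{3.3}$$

has signs independent of $x$. Thus $I_+\cap I_-=\emptyset$.

If $\Lambda(x)\neq\emptyset$, the polygon $\operatorname{co}\{(P_i(x),Q_i(x)):1\le i\le m\}$ meets $\mathbb R^2_+$. Moving in the direction $(1,1)$, we see that its boundary does too. So $\Lambda(x)$ meets an edge $[e^i,e^j]$. If it contains neither endpoint, one of the indices lies in $I_+$ and the other in $I_-$. Hence each component of $\operatorname{dom}F$ contains a vertex of $\Lambda$ or meets an edge $L=[e^i,e^j]$ with $i\in I_+$, $j\in I_-$.

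We claim that at most two components of $L\cap\operatorname{dom}F$ contain no endpoint of $L$. If $h_i=h_j=0$, then by (3.3) this set consists of the weights $(\mu_i/b_i(x),\mu_j/b_j(x))$, where $x\in D$ and $\mu$ ranges over a fixed convex set. It is therefore connected or empty.

Otherwise $\lambda\cdot h$ has a single zero $\lambda^*$ on $L$. By (3.2),

$$\text{if }\lambda\cdot h>0,\quad\text{then }\ \lambda\in\Omega\iff\lambda\cdot P(x)<0\ \ \forall x\in D.\tag{3.4}$$

The same holds with $Q$ when $\lambda\cdot h<0$. So $\Omega$ meets each side of $\lambda^*$ in an interval. What remains of that side consists of at most one interval containing the endpoint of $L$ and at most one interval adjacent to $\lambda^*$. If $\lambda^*\in\operatorname{dom}F$, it joins the adjacent intervals. This proves the claim.

It follows that $\chi(\operatorname{dom}F)\le m+2|I_+||I_-|\le m+\lfloor m^2/2\rfloor$. ∎

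**Lemma 3.2.** *For $m\ge2$ and $K=\mathbb R^2_+$, there is a problem for which $m+\lfloor m^2/2\rfloor$ components of $\operatorname{dom}F$ meet $\operatorname{ri}\Lambda$.*

*Proof.* Take $h\in\{-1,1\}^m$ with $\lfloor m/2\rfloor$ positive entries. Let $K'=\operatorname{cone}\{u,w\}$, where $(a_i,b_i)$ equals $(0,1)$ at $u$ and $(h_i,1)$ at $w$. Then $\omega_i(u,w)=h_i$. A point $z\in\mathbb R^{2m}$ with prescribed $P(z),Q(z)$ is given by $a_i(z)=-P_i$ and $b_i(z)=h_i(Q_i-P_i)$.

The polytopes $\Lambda_\pm=\{\lambda\in\Lambda:\pm\lambda\cdot h\ge0\}$ have together $m+2\lfloor m/2\rfloor\lceil m/2\rceil=m+\lfloor m^2/2\rfloor$ vertices, common vertices being counted twice. For each vertex of $\Lambda_+$, choose $P\in(-1,1)^m$ so that the caps $\{\lambda\in\Lambda_+:\lambda\cdot P\ge0\}$ are pairwise disjoint neighborhoods of the vertices in $\Lambda_+$. Complete each $P$ by $Q_i=-1+3h_i$. For the vertices of $\Lambda_-$, choose $Q\in(-1,1)^m$ in the same way and put $P_i=-1-3h_i$. All the resulting points $z$ have $b_i(z)>0$, so Remark 2.1 applies.

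If $\lambda\cdot h=0$, then $\lambda\cdot(P+Q)<0$ at every $z$, and hence on $TD$ by (3.2). So $\lambda\in\Omega$. By (3.2) and (3.4), a weight with $\lambda\cdot h>0$ lies in $\operatorname{dom}F$ exactly when it lies in a cap of $\Lambda_+$. The case $\lambda\cdot h<0$ is symmetric. Thus the components of $\operatorname{dom}F$ are the caps with the hyperplane $\lambda\cdot h=0$ removed. ∎

**Lemma 3.3.** *If $K=L+\mathbb R_+v$, where $L$ is a subspace and $v$ may be zero, then $\chi(\operatorname{dom}F)\le3\cdot2^m$.*

*Proof.* Each $b_i$ vanishes on $L$. Put
$$\Pi=\Big\{\mu\in\Lambda:\sum_i\mu_ia_i=0\text{ on }L\Big\},\qquad\psi_\mu(x)=\sum_i\mu_i\big(a_i(v)-b_i(v)f_i(x)\big).$$
Then $\Lambda(x)$ consists of the weights $(\mu_i/b_i(x))_i$ with $\mu\in\Pi$ and $\psi_\mu(x)\ge0$. If it is nonempty, it contains such a weight with $\mu$ a vertex of $\Pi$. A vertex is determined by its support. So it suffices to show that $X=\{x\in D:\psi_\mu(x)\ge0\}$ has at most three components for each vertex $\mu$.

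Let $S$ be the support of $\mu$. Since $\mu$ is a vertex, every $\eta$ supported in $S$ with $\sum\eta_ia_i=0$ on $L$ is a multiple of $\mu$. For $l\in L$,
$$\psi_\mu(x+l)=\psi_\mu(x)-\sum_i\mu_i\frac{b_i(v)}{b_i(x)}a_i(l).$$
Hence $\psi_\mu$ is constant on $x+L$ exactly when the ratios $b_i(v)/b_i(x)$, $i\in S$, coincide. The set $A$ of such $x$ is the intersection of $D$ with an $L$-invariant affine subspace.

For $j\in S$, the function $b_j\psi_\mu$ is affine on $A$, so $X\cap A$ is convex. The set $D\setminus A$ has at most two components. It retracts onto $X\setminus A$ by sending $x$ to the nearest point of the half-space $X\cap(x+L)$ of $x+L$. ∎

We turn to $m=2$. Weights are parametrized by $\tau=\lambda_2/\lambda_1\in[0,\infty]$, with $\omega^\tau=\omega_1+\tau\omega_2$ and $\omega^\infty=\omega_2$. For $0<\tau<\infty$, the form $\omega^\tau$ is nondegenerate on $\mathbb R^4$. Thus it vanishes identically on no 3-dimensional subspace, and a plane on which it vanishes is its own $\omega^\tau$-orthogonal complement. For $y\in\mathbb R^4$ write $y=y'+y''$, where $y'$ keeps the coordinates $a_1,b_1$ and $y''$ keeps $a_2,b_2$.

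Let $K$ have $p$ generators and put $K'=TK$. Fix a triangulation of $K'$, that is, a simplicial fan with union $K'$ whose rays are spanned by images of generators (see [3, Sec. 2.5]). A *cell* is a cone of this fan that has dimension one or two and lies in the boundary of $K'$ in $\mathbb R^4$.

Since $b_1\ge0$ on $K'$, we have $K'\ne\mathbb R^4$. Project along an interior vector of $K'$, or along a vector outside its span if the interior is empty. This maps the boundary of $K'$ injectively into $\mathbb R^3$. The cells therefore form a simple graph drawn on a 2-sphere, with at most $p$ vertices. For $p\ge3$ it has at most $3p-6$ edges, by Euler's formula. For every $p$ we conclude that

$$\text{there are at most }c(2,p)-1\text{ cells.}\tag{3.5}$$

**Lemma 3.4.** *Let $m=2$ and $(0,\infty)\not\subset\Omega$. Each component of $\Omega\cap(0,\infty)$ contains some $\tau$ with a witness in the relative interior of a cell $\Phi$, where either $\Phi$ is a ray, or $\tau$ is the only parameter for which $\omega^\tau$ vanishes on $\Phi\times\Phi$.*

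*Proof.* Choose $\tau$ in the component and a witness $v$ so that the cone $\Phi$ of the fan with $v\in\operatorname{ri}\Phi$ has the least possible dimension. The nonzero form $\xi=\omega^\tau(v,\cdot)$ is nonnegative on $K'$ and vanishes at $v$, hence on $\Phi$. So $\Phi$ lies in the boundary of $K'$ and $1\le\dim\Phi\le3$. If $\dim\Phi=2$, then $\omega^\tau$ vanishes on $\Phi\times\Phi$.

Suppose the assertion fails. We show that $v',v''\in\operatorname{span}\Phi$. If $\dim\Phi=3$, then $\operatorname{span}\Phi=\ker\xi$, and $\xi(v')=\xi(v'')=0$. If $\dim\Phi=2$, both $\omega_1$ and $\omega_2$ vanish on $\operatorname{span}\Phi$. Its projections onto the two coordinate planes then have dimension at most one, so it is their direct sum.

Consequently $v(\sigma)=v'+(\tau/\sigma)v''$ lies in $\operatorname{span}\Phi$, and $\omega^\sigma(v(\sigma),\cdot)=\xi$. So $v(\sigma)$ is a witness for $\sigma$ as long as it stays in $\Phi$. As $(0,\infty)\not\subset\Omega$, it must leave $\Phi$. The exit point is a witness in a smaller cone, for a parameter in the same component. This contradicts the choice of $\Phi$. ∎

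**Lemma 3.5.** *For $m=2$ and $K=\mathbb R^p_+$ with $p\ge3$, there is a problem for which at least $4p-5$ components of $\operatorname{dom}F$ meet $\operatorname{ri}\Lambda$.*

*Proof.* Let $g_1,\dots,g_p\in\mathbb R^4$ have positive coordinates $b_1,b_2$. Call $I\subset\{1,\dots,p\}$ *active* if there are $\tau\in(0,\infty)$ and a combination $v$ of the $g_k$, $k\in I$, with positive coefficients, such that
$$\omega^\tau(v,g_k)=0\ \ (k\in I),\qquad\omega^\tau(v,g_k)>0\ \ (k\notin I).$$
If $|I|\ge2$, we also require that the $g_k$, $k\in I$, are linearly independent and that $\omega_2(v,g_k)\ne0$ for $k\in I$.

**Claim 1.** *The $g_k$ can be chosen with an active triple and $4p-6$ active sets of size one or two.*

For $p=3$ take $g_1=(0,1,2,1)$, $g_2=(1,1,0,2)$, $g_3=(2,1,-1,1)$. Then
$$\omega^\tau(g_1,g_2)=1-4\tau,\qquad\omega^\tau(g_2,g_3)=1-2\tau,\qquad\omega^\tau(g_1,g_3)=2-3\tau .$$
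All seven nonempty sets are active, with the following data.

| $\tau$ | $1/5$ | $1/4$ | $1/3$ | $1/2$ | $3/5$ | $2/3$ | $1$ |
|---|---|---|---|---|---|---|---|
| $v$ | $g_1$ | $g_1+g_2$ | $g_2$ | $g_2+g_3$ | $g_1+g_2+7g_3$ | $g_1+6g_3$ | $g_3$ |

The induction step is a version of the classical stacking of polytopes. Let $\{1,2,3\}$ be active with data $\tau_0,v_0$, and rescale so that $v_0=g_1+g_2+g_3$. Read the indices $k,k\pm1$ modulo 3. The three numbers $\omega^{\tau_0}(g_k,g_{k+1})$ have a common value $\kappa$, which is nonzero by linear independence. After reordering, $\kappa>0$. The numbers $c_k=\omega_2(v_0,g_k)$ are nonzero and have sum zero.

For $\delta_k>0$ put $\ell_k(\theta)=\delta_k+\theta c_k$ and $\theta_k=-\delta_k/c_k$. The sum $\ell_1+\ell_2+\ell_3$ is a positive constant. We can arrange that $\ell_{k-1}(\theta_k)>0$ for all $k$. Indeed, this is automatic when $c_{k-1}c_k<0$, and for the one remaining $k$ we take $\delta_{k-1}$ large.

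Choose $d$ with $\omega^{\tau_0}(d,g_k)=\delta_k$ for $k=1,2,3$, and put $g_{p+1}=v_0+\varepsilon d$ with small $\varepsilon>0$. The old active sets of size at most two stay active, because their forms $\omega^\tau(v,\cdot)$ are positive at $v_0$. For $\tau=\tau_0+\varepsilon\theta$ and $v=g_{p+1}+\varepsilon(sg_k+tg_{k-1})$ we have

$$\begin{aligned}\varepsilon^{-1}\omega^\tau(v,g_k)&=\ell_k(\theta)+t\kappa+O(\varepsilon),\\ \varepsilon^{-1}\omega^\tau(v,g_{k-1})&=\ell_{k-1}(\theta)-s\kappa+O(\varepsilon),\\ \varepsilon^{-1}\omega^\tau(v,g_{k+1})&=\ell_{k+1}(\theta)+(s-t)\kappa+O(\varepsilon),\end{aligned}$$

and these expressions are polynomials in $\varepsilon,\theta,s,t$. Also $\omega^\tau(v,g_l)>0$ for $3<l\le p$ and small $\varepsilon$. At $\varepsilon=0$, the three expressions have the signs required for activity in the following cases.

- For $\{p+1\}$, take $\theta=s=t=0$.
- For $\{k,p+1\}$, $k=1,2,3$, take $\theta=\theta_k$, $t=0$ and $\max\{0,-\ell_{k+1}(\theta_k)\}<s\kappa<\ell_{k-1}(\theta_k)$.
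- For $\{k-1,k,p+1\}$, take $\theta$ near $\theta_k$ with $\ell_k(\theta)<0$, and put $t=-\ell_k(\theta)/\kappa$, $s=\ell_{k-1}(\theta)/\kappa$. For $\theta$ near enough, $s>0$ and $sc_k+tc_{k-1}\ne0$.

The implicit function theorem, applied in $\theta$ for the pairs and in $(s,t)$ for the triple, preserves the equalities for small $\varepsilon$. The equality $\omega^\tau(v,g_{p+1})=0$ then follows from $\omega^\tau(v,v)=0$.

As $\varepsilon\to0$, we have $\omega_2(v,g_j)\to c_j$ for $j\le3$, and $\varepsilon^{-1}\omega_2(v,g_{p+1})\to-(sc_k+tc_{k-1})$. Linear independence holds because $g_{p+1}\to g_1+g_2+g_3$. We have gained four active sets of size at most two and a new active triple. Claim 1 follows.

Put $N=4p-6$, $K'=\operatorname{cone}\{g_1,\dots,g_p\}$ and $B=\{v\in K':b_1(v)=1\}$. Let $I_1,\dots,I_N$ be the active sets of size at most two from Claim 1, with data $\tau_j$ and $v_j\in B$. Put $\xi_j=\omega^{\tau_j}(v_j,\cdot)$. If $\tau_j=\tau_l$ or $v_j=v_l$, then $\xi_j(v_l)=\xi_l(v_j)=0$, whence $I_j=I_l$. So the $v_j$ are distinct, and we may assume that $\tau_1<\dots<\tau_N$.

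**Claim 2.** *For each $j<N$ there is $\sigma_j\in(\tau_j,\tau_{j+1})$ such that $\omega^{\sigma_j}(v,\cdot)\notin\Xi:=\operatorname{cone}\{\xi_1,\dots,\xi_N\}$ for all $v\in B$.*

Let $Z=\{(\tau,v)\in[\tau_j,\tau_{j+1}]\times B:\omega^\tau(v,\cdot)\in\Xi\}$. Take $(\tau,v)\in Z$ and write $\omega^\tau(v,\cdot)=\sum\alpha_l\xi_l$ with $\alpha\ge0$, $\alpha\neq0$. This form vanishes at $v$, so $v$ is a combination of the $g_k$ with $k\in I:=\bigcap_{\alpha_l>0}I_l$.

If $|I|=1$, then $v$ is a multiple of a generator. If $|I|=2$, only one $\alpha_l$ is positive and $\omega^\tau$ vanishes on the pair $I_l$. This forces $\tau=\tau_l$, and then $v=v_l$ by nondegeneracy. So $v$ takes finitely many values on $Z$.

If the claim failed, the compact set $Z$ would have nonempty convex fibers over $[\tau_j,\tau_{j+1}]$. It would be connected, giving $v_j=v_{j+1}$. This proves Claim 2.

For $1\le j<N$, the system
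$$\xi_l(z)>0\ \ (1\le l\le N),\qquad\omega^{\sigma_j}(z,g_k)\ge0\ \ (1\le k\le p)$$
has a solution $z_j$. Otherwise Motzkin's transposition theorem [12] gives $v\in K'$ and a nonzero $\alpha\ge0$ with $\omega^{\sigma_j}(v,\cdot)=\sum\alpha_l\xi_l$. The right side is positive at $\sum g_k$, so $v\ne0$, contrary to Claim 2.

A skew-symmetric matrix game has value zero, so some $\bar v\in B$ satisfies $\omega^{\sigma_j}(\bar v,\cdot)\ge0$ on $K'$. Adding a large multiple of $\bar v$ to $z_j$ preserves the system and makes $b_1(z_j),b_2(z_j)$ positive.

Finally, let $v_*$ minimize $a_1$ on $B$, and put $z_0=v_*+(-\varepsilon,0,1,0)$. For small $\varepsilon>0$, all $\xi_l(z_0)$ are positive. Moreover $\omega_1(z_0,\cdot)>0$ on $B$, so $\omega^\tau(z_0,\cdot)\ge0$ on $K'$ for small $\tau>0$. Define $z_N$ by interchanging the two criteria.

For $TD=\operatorname{co}\{z_0,\dots,z_N\}+K'$, each $v_j$ is a witness for $\tau_j$. By Theorem 2.2, $\operatorname{dom}F$ meets all $N+1$ intervals of $(0,\infty)\setminus\{\tau_1,\dots,\tau_N\}$. ∎

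**Lemma 3.6.** *Let $m\ge3$ and $\dim K\ge3$, and let $K$ have at least two facets. For every $N$ there is a problem with recession cone isomorphic to $K$ for which at least $N$ components of $\operatorname{dom}F$ meet $\operatorname{ri}\Lambda$.*

*Proof.* Repeating a criterion replaces $\operatorname{dom}F$ by its preimage under the map that adds two weights. So it suffices to take $m=3$.

Let the forms $\varphi,\beta\ge0$ define two different facets of $K$. Take $u$ in the relative interior of the first facet, with $\beta(u)=1$. Choose a form $s$ with $s(u)=0$ such that $\beta,\varphi,s$ are independent on $\operatorname{span}K$. Near $u$, the cone $K$ coincides with the half-space $\varphi\ge0$ of its span.

Multiply $\varphi$ and $s$ by a large constant and put $r=\beta+\varphi$. The image of $K$ under $(\beta,r,s)$ then lies in $\{0\le\beta\le r\}$ and contains $\{1\}\times[1,3]\times[-2,2]$. Let $K'$ be the image of this cone under the injective map
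$$A(\beta,r,s)=(-s,\ \beta;\ \ s-\beta,\ r;\ \ s+\beta,\ r)\in\mathbb R^6.$$
For $k=1,\dots,N$ put $\sigma_k=(2k-1)/(4N)$, $\delta=1/(8N)$ and
$$z_k=(1+\sigma_k^2-\delta^2,\ 1;\ \ -2\sigma_k-1,\ 2;\ \ 2\sigma_k+1,\ 4).$$
Let $TD=\operatorname{co}\{z_1,\dots,z_N\}+K'$.

Use coordinates $(\rho,\sigma)$ on $\operatorname{ri}\Lambda$ given by $\lambda=(\rho,\frac{1+\sigma}2,\frac{1-\sigma}2)$, and restrict attention to $1\le\rho\le2$, $0\le\sigma\le\frac12$. For $t\in\{0,1\}$, the vector $v_t=A(1,\rho,\sigma-t)$ belongs to $K'$. Direct expansion gives

$$\omega^\lambda(v_t,A(\beta,r,s))=t(r-\rho\beta),\tag{3.6}$$
$$\omega^\lambda(v_t,z_k)=(\rho-1)(1-\sigma^2)+\rho\big((\sigma-\sigma_k)^2-\delta^2\big)+t(3-\sigma-\rho).\tag{3.7}$$

Hence $v_0$ is a witness if $\rho=2$ or if $2N\sigma$ is an integer, and $v_1$ is a witness if $\rho=1$. So $\Omega$ contains the boundary of each rectangle $[1,2]\times[\frac{k-1}{2N},\frac k{2N}]$.

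Now take $\sigma=\sigma_k$ and $\rho>1$ so close to 1 that $\omega^\lambda(v_0,z_k)<0$. Suppose that $\lambda$ has a witness $v$. The form $\omega^\lambda(v,\cdot)$ is nonnegative on $K'$, and by (3.6) it vanishes at $v_0\in\operatorname{ri}K'$. So it vanishes on $\operatorname{span}K'$.

By (3.6), the restriction of $\omega^\lambda$ to this 3-dimensional space is nonzero, and its kernel is $\mathbb Rv_0$. Since $b_1(v)\ge0$, the witness is a positive multiple of $v_0$. This contradicts $\omega^\lambda(v_0,z_k)<0$. Thus the interior of each rectangle contains a component of $\operatorname{dom}F$. ∎

*Proof of Theorem 3.1.* (ii) For $p=1$ the bound is [9, Theorem 3.1(i)]; if $K=\{0\}$, then $\operatorname{dom}F=\Lambda$. To attain it, let $K'$ be the ray through the vector with all $(a_i,b_i)=(0,1)$. For $k=1,\dots,m$, take $z_k$ with all $b_i=1$, with $a_k=-\frac13$, and with $a_i=\frac23$ for $i\ne k$. Then $\operatorname{dom}F$ is the disjoint union of the $m$ sets $\{\lambda\in\Lambda:\lambda_k\ge\frac23\}$.

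Lemmas 3.1 and 3.2 settle $p=2$.

Let $m=2$. If $(0,\infty)\subset\Omega$, then $\chi(\operatorname{dom}F)\le2$. Otherwise Lemma 3.4 assigns a cell to each component of $\Omega\cap(0,\infty)$. Different components receive different cells, since a two-dimensional cell determines $\tau$, and the parameters with a given witness form an interval. By (3.5), $\chi(\operatorname{dom}F)\le c(2,p)$. Lemma 3.5 gives equality for $\mathbb R^p_+$, $p\ge3$. The case $m,p\ge3$ follows from Lemma 3.6.

(i) A cone of dimension at most two either has two generators or has at most one facet. So finiteness in the listed cases follows from (ii) and Lemma 3.3. In all other cases, apply Lemmas 3.6 and 2.3. ∎

For $m=2$, the example of Lemma 3.2 has four components, and its set $\Omega$ is neither convex nor open. So Questions 1 and 2 of [9] have negative answers. By Lemma 2.3, the estimates $\chi(E)\le m$ and $\chi(E^w)\le m$ fail for the same example.

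## 4. Image of the Basic Multifunction

The multifunction $F$ need not be usc, and it can map a segment onto a disconnected set [9, Sec. 4]. Upper bounds for the domain therefore do not pass automatically to the solution sets.

**Theorem 4.1.** *For problem* (P) *the following assertions hold.*

(i) *If $K$ is a ray, then $\chi(E)\le m$ and $\chi(E^w)\le m$. Moreover, each component of $E^w$ contains a minimizer of some $f_i$.*

(ii) *If $m=2$ and $K$ is generated by $p$ vectors, then $\chi(E)\le c(2,p)$ and $\chi(E^w)\le c(2,p)$.*

*These bounds are attained with $K=\mathbb R_+$ and $K=\mathbb R^p_+$, respectively.*

We begin with a lemma for (i). Let $K=\mathbb R_+v$ with $v\neq0$, and put
$$\gamma_i(x)=\omega_i(x,v)=b_i(x)\big(a_i(v)-b_i(v)f_i(x)\big).$$
This function is affine and invariant under translation by $v$. Its sign is that of the derivative of $f_i$ in the direction $v$, and this sign is a nonincreasing function of $f_i(x)$. Define
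$$E_i=\{x\in E:\gamma_i(x)>0\},\qquad E_0=\{x\in E:\gamma_i(x)\ge0\ \ \forall i\},$$
$$W=\Big\{\lambda\in\Lambda:\sum_i\lambda_i\gamma_i\le0\text{ on }D\Big\}.$$
An efficient point outside $E_1\cup\dots\cup E_m$ has all $\gamma_i(x)=0$, and so belongs to $E_0$. At such a point, $(a_i(v),b_i(v))=\kappa_i(a_i(x),b_i(x))$ with $\kappa_i=b_i(v)/b_i(x)\ge0$. Writing $\kappa\lambda=(\kappa_i\lambda_i)_i$, we get

$$\omega^\lambda(v,\cdot)=\omega^{\kappa\lambda}(x,\cdot).\tag{4.1}$$

**Lemma 4.1.** (a) *The sets $E_0,\dots,E_m$ are connected or empty. For $i\ge1$, a nonempty $E_i$ contains a minimizer of $f_i$.*

(b) *If $x\in E\setminus(E_1\cup\dots\cup E_m)$ and all $\kappa_i$ coincide, then $E$ is connected and contains a minimizer of $f_1$.*

(c) *If $x\in F(\lambda)$ and $\lambda\notin W$, then for some $i\ge1$ the component of $x$ in $E^w$ contains a minimizer of $f_i$. If also $\lambda\in\operatorname{ri}\Lambda$, then the component of $x$ in $E$ meets $E_i$.*

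*Proof.* We use the following observation. Suppose that a polytope $Q\subset D$ contains, for each $y\in D$, a point $q$ with $f(q)\le f(y)$. Then $E$ is the increasing union of the efficient sets of large bounded truncations of $D$. So $E$ is connected by Theorem 2.1. It contains a lexicographic minimizer of $f$ on $Q$, which minimizes $f_1$ on $D$.

(a) If $\gamma_i(x)>0$, the set $\{y\in D:f_i(y)\le f_i(x)\}$ is a polytope on which $\gamma_i>0$. Its efficient set is its intersection with $E$. This efficient set is connected and contains a minimizer of $f_i$. These sets are nested, and their union is $E_i$.

The set $E_0$ is the efficient set of $D_0=\{x\in D:\gamma_i(x)\ge0\ \forall i\}$. If nonempty, $D_0$ has the form $Q+\mathbb R_+v$ with $Q$ a polytope, and every $f_i$ is nondecreasing along $v$ there. Apply the observation to $D_0$.

(b) Write $D=Q+\mathbb R_+v$ with a polytope $Q\ni x$. Since $Tv=\kappa_1Tx$, we have
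$$f(q+tv)=f\Big(\frac{q+t\kappa_1x}{1+t\kappa_1}\Big).$$
So the observation applies.

(c) Choose $y\in D$ with $\sum\lambda_j\gamma_j(y)>0$, and then $i$ with $\gamma_i(y)>0$. The segment $[\lambda,e^i]$ misses $W$. Outside $W$, the values of $F$ are nonempty by Theorem 2.2. The map $F$ is also locally bounded there, because an unbounded sequence of solutions with weights tending to $\bar\lambda$ gives $\omega^{\bar\lambda}(v,\cdot)\ge0$ on $D$. Thus $F$ is usc on the segment.

By Lemma 2.1, the sets $F([\lambda,e^i])$ and $F([\lambda,e^i))$ are connected. If $\lambda\in\operatorname{ri}\Lambda$, the second one lies in $E$. It meets $E_i$, since $\gamma_i>0$ on $F(e^i)$. ∎

*Proof of Theorem 4.1.* Sharpness follows from Lemma 2.3 and the examples of Sec. 3.

(i) *The set $E^w$.* Given a component, choose a point $x$ in it and $\lambda\in F^{-1}(x)$ so that the support of $\lambda$ is as small as possible. Discard the criteria outside this support, which can only shrink $E^w$. Let $Y$ be the component of $x$ for the new problem. Then $F^{-1}(Y)\subset\operatorname{ri}\Lambda$. We show that only one criterion remains.

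If at least two remain, $Y$ contains no minimizer of a criterion. By Lemma 4.1, $x$ lies in no $E_i$ with $i\ge1$, the $\kappa_i$ are not all equal, and $F^{-1}(x)\subset W$. By (4.1), the closed set $F^{-1}(x)$ is invariant under $\lambda\mapsto\kappa\lambda$. Iterating and passing to the limit, we get a weight in $F^{-1}(x)$ supported on the indices where $\kappa_i$ is largest. This weight is not in $\operatorname{ri}\Lambda$, a contradiction.

So each component contains one of the convex sets $F(e^i)$, and $\chi(E^w)\le m$.

*The set $E$.* We may assume $m\ge2$. If $\chi(E)>m$, then $E_0,\dots,E_m$ are nonempty and lie in different components. Take $x\in E_0$. Every $\kappa_i$ is positive, since $\kappa_i=0$ would give $\gamma_i\equiv0$ and $E_i=\emptyset$. By Lemma 4.1(b), there are $i,j$ with $\kappa_i<\kappa_j$.

By Lemma 4.1(c), $F^{-1}(x)\cap\operatorname{ri}\Lambda\subset W$. Taking closures gives $F^{-1}(x)\subset W$. By (4.1), $W$ is then invariant under $\lambda\mapsto\kappa\lambda$.

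No $y\in D$ has both $\gamma_i(y)>0$ and $\gamma_j(y)>0$. Otherwise the polytope $\{z\in D:f(z)\le f(y)\}$ would contain a point of $E_i\cap E_j$. Separation in $\mathbb R^2$ now gives some $\lambda\in W\cap[e^i,e^j]$. Here $\lambda\neq e^i$, because $E_i\ne\emptyset$. The iterates of $\lambda$ converge to $e^j$, so $e^j\in W$. This contradicts $E_j\ne\emptyset$.

(ii) We use the notation introduced before Lemma 3.4. Let $C^\circ$ be the set of positive multiples of points of $TD$. Let $C=C^\circ\cup K'$. This is a polyhedral cone, and $C^\circ+K'\subset C^\circ$. For $0<\tau<\infty$ put
$$S(\tau)=\{v\in C:\omega^\tau(v,\cdot)\ge0\text{ on }C\}.$$
Then $x\in F(\tau)$ if and only if $Tx\in S(\tau)$. By skew-symmetry, $\omega^\tau$ vanishes on $S(\tau)\times S(\tau)$.

*Step 1: a reduction.* Suppose that some nonzero $v\in S(\tau)$ has $v''=0$. Then $v$ belongs to every $S(\sigma)$, so $\omega_1(v,Tx)=0$ for all $x\in E$. Hence $(Tx)'$ is a positive multiple of $v$, and $x\in F(0)$. Thus $f$ is constant on $E$, the set $E$ is convex, and $E^w=F(0)\cup F(\infty)$. The bounds hold in this case. They also hold in the symmetric case, and when $E=\emptyset$. So assume that $E\ne\emptyset$ and

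$$v'\ne0,\quad v''\ne0\qquad\text{for all }v\in S(\tau)\setminus\{0\},\ \ 0<\tau<\infty.\tag{4.2}$$

Let $Y_1,\dots,Y_N$ be the components of $E$, or those of $E^w$. They are finite in number, since both sets are semialgebraic. Put $J_k=F^{-1}(Y_k)$, intersected with $(0,\infty)$ in the case of $E$. By Lemma 2.3 and the convexity of $F(\tau)$, the $J_k$ are disjoint nonempty intervals. Number them from left to right.

For each $k<N$ we shall find a parameter $\tau_k\in[\sup J_k,\inf J_{k+1}]$, a cell $\Phi_k$, and a vector $v_k\in\operatorname{ri}\Phi_k\setminus C^\circ$. We then show that the cells are distinct, so that (3.5) gives $N\le c(2,p)$.

*Step 2: choice of the cells.* If a component of $\Omega\cap(0,\infty)$ lies between $J_k$ and $J_{k+1}$, take $\tau_k$, $\Phi_k$ and the witness $v_k$ from Lemma 3.4. Then $v_k\in S(\tau_k)$. Also $v_k\notin C^\circ$, because $\omega^{\tau_k}(v_k,\cdot)$ is positive on $C^\circ$ and vanishes at $v_k$.

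Otherwise the two intervals have a common endpoint $\tau_k$. It belongs to one of them and is the limit of a sequence $\sigma_j$ from the other. Take $x\in F(\tau_k)$ and $x_j\in F(\sigma_j)$. After passing to a subsequence, $Tx_j/\|Tx_j\|\to v_k\in C$, and $\omega^{\tau_k}(v_k,\cdot)\ge0$ on $C$.

Suppose that $v_k$ is a positive multiple of $Ty$ with $y\in D$. Apply Hoffman's error bound [10] to the fibers of $T$ in the closed cone generated by $D$. It gives points $y_j\in D$ with $y_j\to y$ and $Ty_j$ a positive multiple of $Tx_j$. Then $y_j\in F(\sigma_j)$ and $y\in F(\tau_k)$, which joins $Y_k$ to $Y_{k+1}$. Hence $v_k\in K'\setminus C^\circ$. Let $\Phi_k$ be the cone of the fan with $v_k\in\operatorname{ri}\Phi_k$. We show that it is a one-dimensional cell.

First let $0<\tau_k<\infty$. The vectors $v_k,Tx\in S(\tau_k)$ are independent and span a plane on which $\omega^{\tau_k}$ vanishes. The forms $\omega^{\tau_k}(v_k,\cdot)$ and $\omega^{\tau_k}(Tx,\cdot)$ are nonnegative on $K'$ and vanish at $v_k$, hence on $\Phi_k$. So $\Phi_k$ lies in this plane and in the boundary of $K'$. If $\dim\Phi_k=2$, then $v_k-\varepsilon Tx\in K'$ for small $\varepsilon>0$, which gives $v_k\in C^\circ$. Thus $\Phi_k$ is a ray.

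Next let $\tau_k=0$; the case $\tau_k=\infty$ is symmetric. Along a subsequence, the normalized forms $\omega^{\sigma_j}(Tx_j,\cdot)$ converge to some $\xi\ne0$ that is nonnegative on $C$. For large $j$, a generator of $C$ annihilated by $\omega^{\sigma_j}(Tx_j,\cdot)$ is also annihilated by $\xi$. So $\xi(Tx_j)=0$ for large $j$, and $\xi(v_k)=0$.

If $\xi$ depended only on $a_1,b_1$, it would equal $\omega_1(w,\cdot)$ with $w=\lim(Tx_j)'/\|(Tx_j)'\|$. Then $(Tx_j)'$ would be a positive multiple of $w$. This would give $x_j\in F(0)$, which is false. Hence $\xi$ is nonzero on $\{0\}\times\mathbb R^2$. Since $\sigma_j\to0$, this forces $v_k'=0$.

The independent forms $b_1$ and $\omega_1(Tx,\cdot)$ are nonnegative on $K'$ and vanish at $v_k$. Therefore $\Phi_k\subset(\{0\}\times\mathbb R^2)\cap\ker\xi$, and $\Phi_k$ is a one-dimensional cell. By (4.2) and $v_k'=0$, it differs from every other $\Phi_l$.

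*Step 3: the cells are distinct.* Suppose that $\Phi_k=\Phi_l$ with $k<l$. By Step 2, $\tau_k,\tau_l\in(0,\infty)$. A two-dimensional cell would give $\tau_k=\tau_l\in\Omega$ by Lemma 3.4. This is impossible, since $J_{k+1}\subset[\tau_k,\tau_l]$. So the cell is a ray $\mathbb R_+v$, and $v\in S(\sigma)$ for all $\sigma\in[\tau_k,\tau_l]$.

Take $\tau\in J_{k+1}$ and $x\in F(\tau)$. For $u\in S(\sigma)$ we have $\omega^\sigma(u,Tx)\ge0\ge\omega^\tau(u,Tx)$, and hence
$$(\sigma-\tau)\,\omega_2(u,Tx)\ge0 .$$
If $\tau_k<\tau$, apply this with $u=v$ and $\sigma=\tau_k$. If $\tau_k=\tau$, apply it to the sequence defining $v_k$, whose parameters lie in $J_k$. In both cases $\omega_2(v,Tx)\le0$. The same argument at $\tau_l$ gives the opposite inequality. Since also $\omega^\tau(v,Tx)=0$, both $\omega_1(v,Tx)$ and $\omega_2(v,Tx)$ vanish.

By (4.2), $Tx=s_1v'+s_2v''$ with $s_1,s_2>0$. Moreover $s_1\ne s_2$, because $v\notin C^\circ$. We have
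$$\omega^\sigma(Tx,\cdot)=s_1\,\omega^{\sigma s_2/s_1}(v,\cdot).$$
So $x\in F(\sigma)$ for all $\sigma\in\frac{s_1}{s_2}[\tau_k,\tau_l]$. Therefore
$$\tfrac{s_1}{s_2}[\tau_k,\tau_l]\subset J_{k+1}\subset[\tau_k,\tau_l],$$
which is impossible for $s_1\ne s_2$. ∎

## 5. Concluding Remarks

Theorem 3.1 decides, for every $m$ and every polyhedral cone $K$, whether these two data alone bound the number of components of $\operatorname{dom}F$. For a ray, Theorem 4.1 gives the estimate for the solution sets sought in [9], with no continuity assumption on $F$. For two criteria, it gives a sharp bound that depends only on the number of generators of $K$.

Two points are left open. First, Theorem 3.1(ii) is sharp over all cones with $p$ generators, but it does not compute $\nu(m,K)$ for each individual cone. In particular, we make no claim that Lemma 3.3 is sharp. Second, for $m\ge3$ we have not bounded $\chi(E)$ and $\chi(E^w)$ from above when $K$ is two-dimensional, or is a half-space of its span of higher dimension. For $K=\mathbb R^2_+$ both numbers can be at least $m+\lfloor m^2/2\rfloor$, and we do not know whether they can be larger.

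## References

1. J. Benoist, Connectedness of the efficient set for strictly quasiconcave sets, *J. Optim. Theory Appl.* **96** (1998) 627–654.
2. E. U. Choo and D. R. Atkins, Connectedness in multiple linear fractional programming, *Management Science* **29** (1983) 250–255.
3. J. A. De Loera, J. Rambau, and F. Santos, *Triangulations: Structures for Algorithms and Applications*, Springer, Berlin, 2010.
4. M. S. Gowda and J.-S. Pang, On the boundedness and stability of solutions to the affine variational inequality problem, *SIAM J. Control Optim.* **32** (1994) 421–441.
5. V. T. Hieu, Numbers of the connected components of the solution sets of monotone affine vector variational inequalities, arXiv:1803.00198.
6. V. T. Hieu, E. A. S. Köbis, M. A. Köbis, and P. H. Schmölling, Unboundedness of the images of set-valued mappings having closed graphs: application to vector optimization, *J. Global Optim.* **91** (2025) 217–234.
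7. T. N. Hoa, N. Q. Huy, T. D. Phuong, and N. D. Yen, Unbounded components in the solution sets of strictly quasiconcave vector maximization problems, *J. Global Optim.* **37** (2007) 1–10.
8. T. N. Hoa, T. D. Phuong, and N. D. Yen, Linear fractional vector optimization problems with many components in the solution sets, *J. Ind. Manag. Optim.* **1** (2005) 477–486.
9. T. N. Hoa, T. D. Phuong, and N. D. Yen, On the parametric affine variational inequality approach to linear fractional vector optimization problems, *Vietnam J. Math.* **33** (2005) 477–489.
10. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952) 263–265.
11. C. Malivert, Multicriteria fractional programming, in: *Proceedings of the Catalan Days on Applied Mathematics*, Presses Universitaires de Perpignan, 1995, pp. 189–198.
12. O. L. Mangasarian, *Nonlinear Programming*, McGraw-Hill, New York, 1969.
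13. A. R. Warburton, Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, *J. Optim. Theory Appl.* **40** (1983) 537–557.
14. N. D. Yen and T. D. Phuong, Connectedness and stability of the solution sets in linear fractional vector optimization problems, in: *Vector Variational Inequalities and Vector Equilibria*, F. Giannessi (Ed.), Kluwer, 2000, pp. 479–489.
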